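# Uniform improvement of sample quantiles over all unimodal distributions in large samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let the order statistic $X_{j:n}$, $|j-np|\le1$, estimate the $p$th quantile, and put $\nu=np(1-p)$. For each $\beta>0$ and all $\nu$ above a threshold depending only on $\beta$, we construct an estimator whose mean squared error is at most $1-\nu^{-1/2-\beta}$ times that of $X_{j:n}$ under every unimodal distribution. No symmetry, smoothness, density bound or tail condition is needed. The exponent $1/2$ is optimal. No $L$-statistic gives a uniform improvement, and no estimator gives a uniform factor below one if two modes are allowed. For large $\nu$ and every distribution with finite variance, a five-point $L$-statistic improves on $X_{j:n}$ up to an exponentially small remainder.

*MSC:* 62G30; 62G05; 62C15

*Keywords:* Sample quantile; Order statistic; Unimodal distribution; Mean squared error; Inadmissibility; Deficiency

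## 1. Results

Let $X_1,\dots,X_n$ be independent with common distribution function $F$ and (upper) quantile function $Q$. We estimate $q=Q(p)$, $0<p<1$, with risk $R_F(T)=E_F(T-q)^2$. The benchmark is a sample quantile $X_{j:n}$, where $1\le j\le n$ and $|j-np|\le1$. Put $\nu=np(1-p)$, and write $\rho_F(T)=R_F(T)/R_F(X_{j:n})$ when the denominator is positive and finite.

Okolewski and Rychlik (2001) found sharp distribution-free bounds on the bias of $X_{j:n}$. They showed that the worst bias does not vanish as $n$ grows, and that two-point laws are extremal. Their choice of the sample quantile over its smoothed versions is supported by optimality results for equivariant estimators (Zieliński, 1999). Bieniek and Pańczyk (2023) used such bounds to select the best order statistic. On the other hand, smoothing lowers the mean squared error asymptotically when the density is smooth (Hodges and Lehmann, 1967; Reiss, 1980; Falk, 1984; Sheather and Marron, 1990). The sample size at which it starts to help then depends on the regularity of the unknown $F$.

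We ask whether the sample quantile can be beaten, at a given sample size, under a purely qualitative assumption. Call $F$ *unimodal* if it is convex to the left of some point and concave to the right of it. The mode is unknown and may carry an atom.

**Proposition 1.** (i) *For every $\beta\in(0,1/3)$ there is $\nu_0(\beta)$ such that, if $\nu\ge\nu_0(\beta)$, the estimator $T$ defined in (5) below satisfies*
$$R_F(T)\le(1-\nu^{-1/2-\beta})\,R_F(X_{j:n})\quad\text{for every unimodal }F.\tag{1}$$

(ii) *There is an absolute constant $C$ such that, for all sufficiently large $\nu$, every estimator $T$ satisfies $\sup_F\rho_F(T)\ge1-C\nu^{-1/2}$, the supremum being over unimodal $F$.*

Thus the sample quantile is inadmissible in the unimodal model once $np(1-p)$ exceeds an absolute constant. This includes the sample median for all large odd $n$.

The construction starts from the negative fourth difference
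$$\Phi=-X_{j-2:n}+4X_{j-1:n}-6X_{j:n}+4X_{j+1:n}-X_{j+2:n},\tag{2}$$
which is useful without any shape restriction.

**Proposition 2.** *There are absolute constants $\varepsilon,c,\nu_0>0$ such that, if $\nu\ge\nu_0$, then for every $F$ with variance $\sigma^2<\infty$,*
$$R_F(X_{j:n}+\varepsilon\Phi)\le\Big(1-\frac c\nu\Big)R_F(X_{j:n})+e^{-c\nu}\frac{\sigma^2}{p(1-p)}.\tag{3}$$

To remove the remainder one needs both a nonlinear estimator and a restriction on $F$.

**Proposition 3.** *Let $n\ge1$.*

(i) *If $T=\sum c_iX_{i:n}$ differs from $X_{j:n}$, then $\rho_F(T)$ is unbounded over unimodal $F$.*

(ii) *For every estimator $T$, the supremum of $\rho_F(T)$ over mixtures of two uniform distributions is at least $1$.*

We now define the estimator in (1). Set
$$h=\frac1{j-1}+\frac1{n-j},\qquad\theta=h^{\beta/4},\qquad\ell=\lceil(\theta h)^{-1/2}\rceil,\qquad D=\lceil8/\beta\rceil,$$
so that $h\nu=1+O(h)$. With a large $K$ and a small $\varepsilon>0$, both depending only on $\beta$, let
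$$V=\min(X_{j:n}-X_{j-\ell:n},\,X_{j+\ell:n}-X_{j:n}),$$
$$\Psi=\max\{-KV,\min(\Phi,KV)\},\qquad T_0=X_{j:n}+\varepsilon\Psi.\tag{4}$$

Let $\mathcal R$ be the set of powers of two in $[\theta^{-1/2},\theta^2h^{-1/2}]$. For $r\in\mathcal R$, draw $\iota$ uniformly from $\{1,\dots,r\}$, and draw $\alpha$ from $\{1,\dots,D\}$ with probabilities proportional to $\theta^{D-\alpha}$. The draws are independent of each other and of the sample. Put $\xi_i=X_{j-\iota+i:n}$ and $r^*=\lceil r/\theta^2\rceil$. Call the block $\xi_1,\dots,\xi_r$ *regular* if
$$\xi_{r+r^*}-\xi_{1-r^*}\le\tfrac14\min(\xi_1-\xi_{1-\ell},\ \xi_{r+\ell}-\xi_r).$$
If it is regular, fit to it a least squares polynomial in $i$ of degree less than $\alpha$, and let $\tilde T_r$ be the fitted value at $\iota$. Otherwise let $\tilde T_r=\xi_\iota=X_{j:n}$. Let $T_r$ be the expectation of $\tilde T_r$ over $\iota$ and $\alpha$, and define
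$$T=\frac1{1+|\mathcal R|}\Big(T_0+\sum_{r\in\mathcal R}T_r\Big).\tag{5}$$
This estimator is nonrandomized and location-scale equivariant.

## 2. Remarks

1. For fixed $p$ and a regular $F$, the risk of $X_{j:n}$ is asymptotically proportional to $1/n$. On this scale, the saving that can be guaranteed simultaneously for all unimodal laws is worth $n^{1/2+o(1)}$ observations. Kernel estimators may save more at a fixed smooth law. By Proposition 3(i), however, they are worse than $X_{j:n}$ by an arbitrarily large factor at other unimodal laws. The same holds for the estimators of Harrell and Davis (1982) and Cheng (1995). Zieliński (1995) observed a related weakness of the conventional median of an even sample.

2. By the bounds of Okolewski and Rychlik (2001), the worst squared bias of $X_{j:n}$ is asymptotically $\sigma^2/(4p(1-p))$. The remainder in (3) is exponentially small in this unit. Two-point laws, which are extremal for their bounds, are also the obstruction in Proposition 3(ii).

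3. Brown (1988) proved that the sample median is admissible in discrete problems with an invariant loss, and inadmissible in the continuous problem for even $n$. Those results concern a different loss and impose no shape restriction. We know of no earlier estimator that dominates a sample quantile in mean squared error over all unimodal laws.

4. Smoothing by fourth differences and by local polynomials is classical (see Savitzky and Golay, 1964). So is the loss of order $\sqrt n$ observations by the median of a Laplace sample (Fisher, 1934), which underlies Proposition 1(ii). The main new steps are Lemma 2, which shows that $\Phi$ is a descent direction for every $F$, and Lemma 3, which shows that under unimodality it remains one after truncation.

5. Lemma 2 uses compactness, so we give no numerical values of $\nu_0$, $K$ or $\varepsilon$. We do not settle small samples, nor whether the order $\nu^{-1/2}$ itself is attainable.

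## 3. Proofs

Throughout, $h$ is sufficiently small. The constants $c,C>0$ may depend on $\beta$, but not on $n,j,p,F$, and $o(1)$ refers to $h\to0$ with the same uniformity. A quantity is *negligible* if it is $O(h^A)$ for every $A$. We use only that $j-np$ is bounded, so all arguments may be reflected. We may assume $0<R_F(X_{j:n})<\infty$, since otherwise (1) and (3) are trivial.

Write $X_i=Q(U_i)$ with independent uniform $U_i$, and put $k=j-1$, $m=n-j$. Define
$$\lambda_-=\frac ku,\quad\lambda_+=\frac m{1-u},\quad\lambda=\frac{\lambda_++\lambda_-}2,\quad\delta=\frac{\lambda_+-\lambda_-}{2\lambda},\quad t(u)=\int_p^u\lambda(v)\,dv.$$
We use $t\in\mathbb R$ as the coordinate, with inverse $u(t)$. Primes denote derivatives in $t$, except that $Q'$ is the right derivative in $u$. Let
$$t_i=t(U_{j+i:n}),\qquad y(t)=Q(u(t))-q,\qquad Y_i=y(t_i).$$
Let $w$ be the density of $t_0$, and put $g=y\sqrt w$. Then $R_F(X_{j:n})=\|g\|^2$, with the norm of $L^2(\mathbb R)$. The function $y$ is nondecreasing and $ty(t)\ge0$.

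Differentiation gives
$$(\log\lambda_+)'=\frac{1+\delta}m,\qquad(\log\lambda_-)'=-\frac{1-\delta}k,\qquad\delta'=\frac{1-\delta^2}2\Big(\frac{1+\delta}m+\frac{1-\delta}k\Big).$$
Hence $\log\lambda_\pm$ and $\log\lambda$ have first derivatives $O(h)$ and second derivatives $O(h^2)$. Also $|\delta|<1$, $\delta(0)=O(h)$, and
$$0<\delta'\le h,\qquad\delta(t)=\tfrac12ht+O(h+h^2t^2),\qquad(\log w)'=-2\delta+O(h).\tag{6}$$
In particular $|\delta(t)|\ge c\min(h|t|,1)-Ch$. With $\varphi$ the standard normal density, integration yields
$$w(t)\le C\sqrt h\,e^{-c\min(ht^2,|t|)},\qquad w(t)=(1+o(1))\sqrt h\,\varphi(\sqrt h\,t)\ \text{ for }|t|\le\ell.\tag{7}$$

Given $t_0=s$, the number of observations with coordinates in $(s,s+x)$ is binomial with mean
$$m\Big\{1-\exp\Big(-\frac1m\int_s^{s+x}(1+\delta)\Big)\Big\}.\tag{8}$$
The analogous formula on the left has $k$ and $1-\delta$. These means are at most $2x$, and they equal $(1+o(1))x$ if $\delta(s)\to0$ and $hx\to0$. We use (8) together with the usual exponential bounds for binomial tails. For example, the event $\mathcal C=\{|\delta(t_{-2})|,|\delta(t_2)|\le1/2\}$ satisfies
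$$P(\mathcal C^c\mid t_0=s)\le e^{-c/h}\ \text{ if }|\delta(s)|\le\tfrac14,\qquad P(\mathcal C^c)\le e^{-c/h}.\tag{9}$$

Double integrals are over $s<t$, with $d=t-s$, and we abbreviate $g(s)$ to $g_s$, and so on. The pairs $(t_0,t_1)$, $(t_{-1},t_0)$, $(t_0,t_2)$, $(t_{-2},t_0)$ have densities $\sqrt{w_sw_t}\,e^{-d}/\sqrt{\lambda(s)\lambda(t)}$ multiplied, respectively, by
$$\lambda_+(t),\quad\lambda_-(s),\quad(1-\tfrac1m)\lambda_+(t)^2(u_t-u_s),\quad(1-\tfrac1k)\lambda_-(s)^2(u_t-u_s).\tag{10}$$
Each of these densities is at most $C\sqrt{w_sw_t}\,e^{-7d/8}$.

Finally, let $\hat g(\zeta)$ be the unitary Fourier transform, let $\chi=1/(1+\zeta^2)$, and put
$$\mathcal E(g)=\frac12\iint e^{-d}(g_t-g_s)^2=\int(1-\chi)|\hat g|^2,\qquad N=\mathcal E(g)+\|\delta g\|^2+h\|g\|^2.$$

**Lemma 1.** *Let $S=Y_2-Y_{-2}$ and $Z=\min(Y_{-2\ell}^-,Y_{2\ell}^+)$, where $\pm$ denote positive and negative parts. For every $F$:*

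(i) $E[S^2;\mathcal C]\le CN$ *and* $\int(y(t+1)-y(t))^2w(t)\,dt\le CN$;

(ii) $E[|Y_0|S;\,S>L|Y_0|]\le CN/\log^2L$ *for $L\ge8$*;

(iii) $E[Z^2;A]\le e^{C/\theta}P(A)^{1/3}\|g\|^2$ *for every event $A$.*

**Proof.** Put $\kappa=\frac12\log(w_s/w_t)$ and $\Omega=(g_t-g_s)^2+\kappa^2(g_s^2+g_t^2)$. By (6),
$$|\kappa|\le d\min(|\delta_s|,|\delta_t|)+Ch(d+d^2).$$
This bound and Plancherel's formula give $\iint e^{-d/4}\Omega\le CN$.

(i) We have
$$(y_t-y_s)^2\sqrt{w_sw_t}=(g_te^{\kappa/2}-g_se^{-\kappa/2})^2\le Ce^{|\kappa|}\Omega.$$
If $|\delta_s|,|\delta_t|\le1/2$, then $|\kappa|\le5d/8$, and (10) gives the first bound. For the second, take $d=1$ and use $\|g(\cdot+1)-g\|^2\le C\mathcal E(g)$.

(ii) On the event in question, $S\le2|Y_i|$ and $|Y_i|>L|Y_0|/2$ for $i=2$ or $i=-2$. For the corresponding pair $s<t$, either one of $|g_s|,|g_t|$ exceeds $\sqrt{L/2}$ times the other, or $|\kappa|>\frac12\log(L/2)$. In both cases $|g_sg_t|\le C\Omega/\log^2L$. Now apply (10).

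(iii) For integers $|i|\le8\ell$,
$$E\Big(\frac{U_{j:n}}{1-U_{j:n}}\Big)^i=\frac{(k+i)!\,(m-i)!}{k!\,m!}=(k/m)^ie^{O(hi^2)}.$$
So the likelihood ratio of $U_{j\pm2\ell:n}$ with respect to $U_{j:n}$ has fourth moment at most $e^{C/\theta}$. By Hölder's inequality, for $x>0$ both $P(Y_{2\ell}>x)$ and $P(Y_{-2\ell}<-x)$ are at most $e^{C/\theta}P(|Y_0|>x)^{3/4}$.

An increasing and a decreasing event of independent variables are negatively correlated (Harris, 1960). Hence $P(Z>x)\le e^{C/\theta}P(|Y_0|>x)^{3/2}$. It remains to integrate $P(Z>x,A)\le P(Z>x)^{2/3}P(A)^{1/3}$ against $2x\,dx$. □

Put $b_0=h^{-1/4}$ and $b=\ell/20$. Then $b_0\sqrt h\to0$ and $b\sqrt h\to\infty$.

**Lemma 2.** *Let $F$ be arbitrary. Let $a_+,a_-\ge0$ be such that $y(t)-a_+t$ is nondecreasing on $[b_0,b]$ and $y(t)-a_-t$ is nondecreasing on $[-b,-b_0]$. Then*
$$E[Y_0\Phi]+\tfrac45(a_+^2+a_-^2)\le-cN.$$
*In particular, $E[Y_0\Phi]\le-cN$.*

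**Proof.** By (10), the expectation converges absolutely and equals $-6\|g\|^2+\iint g_sg_te^{-d}M$, where
$$M=\frac{4\lambda_+(t)+4\lambda_-(s)-(u_t-u_s)\{(1-\frac1m)\lambda_+(t)^2+(1-\frac1k)\lambda_-(s)^2\}}{\sqrt{\lambda(s)\lambda(t)}}.$$
Let $\bar\lambda,\bar\delta$ be the values of $\lambda,\delta$ at $(s+t)/2$. Up to factors $1+O(h^2e^{d/32})$, we have $u_t-u_s=d/\bar\lambda$, $(\lambda(s)\lambda(t))^{-1/2}=1/\bar\lambda$, and
$$\lambda_+(t)=\bar\lambda(1+\bar\delta)\Big(1+\frac{(1+\bar\delta)d}{2m}\Big),\qquad\lambda_-(s)=\bar\lambda(1-\bar\delta)\Big(1+\frac{(1-\bar\delta)d}{2k}\Big).$$
Therefore
$$M=8-2d-2d\,\delta_s\delta_t+h(3d-d^2)+O\big((h|\delta_s|+h^2)e^{d/4}\big).$$
The error term contributes $O(h\|\delta g\|\|g\|+h^2\|g\|^2)=o(N)$.

The cosine transforms on $(0,\infty)$ of $e^{-d}$, $de^{-d}$ and $(3d-d^2)e^{-d}$ are $\chi$, $\chi(2\chi-1)$ and $1+O(1-\chi)$. Consequently
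$$-E[Y_0\Phi]=2\int(1-\chi)(3-2\chi)|\hat g|^2+2\int\chi(2\chi-1)|\widehat{\delta g}|^2-h\|g\|^2+o(N).$$
The first term is at least $2\mathcal E(g)$. The second equals $\int(4\chi^2-3\chi+1)|\widehat{\delta g}|^2-\mathcal E(\delta g)$. In the identity
$$(\delta_tg_t-\delta_sg_s)^2=\delta_s\delta_t(g_t-g_s)^2+(\delta_t-\delta_s)(\delta_tg_t^2-\delta_sg_s^2),$$
the last term contributes $o(N)$ to $\mathcal E(\delta g)$. Thus
$$-E[Y_0\Phi]\ge\frac12\iint e^{-d}(2-\delta_s\delta_t)(g_t-g_s)^2+\int(4\chi^2-3\chi+1)|\widehat{\delta g}|^2-h\|g\|^2-o(N).\tag{11}$$
Since $4\chi^2-3\chi+1\ge7/16$, the right side is at least $\frac25N-2h\|g\|^2$. Also $a_\pm^2\le Ch\|g\|^2$ by (7).

Suppose the lemma fails. Then there is a sequence with $h\to0$ and $\|g\|=1$ along which the left side of the asserted inequality is at least $-o(1)N$. The preceding bounds force $N=O(h)$.

Put $G_h(z)=h^{-1/4}g(z/\sqrt h)$. For large $A$, both $G_h$ and $\hat G_h$ have squared norm at most $C(A^{-2}+h)$ outside $[-A,A]$. A bounded sequence in $L^2$ that is tight together with its Fourier transforms is relatively compact (Pego, 1985). So we may assume that $G_h\to G$ in $L^2$, with $\|G\|=1$, and that $a_\pm/\sqrt h\to A_\pm$.

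In the sense of distributions,
$$\frac{G_h(z+d\sqrt h)-G_h(z)}{\sqrt h}\to d\,G'(z),\qquad\frac{\delta(z/\sqrt h)}{\sqrt h}\,G_h(z)\to\frac z2G(z).$$
Apply weak lower semicontinuity and Fatou's lemma to the two nonnegative integrals in (11), noting that the rescaled multiplier in the second tends pointwise to $2$. We obtain $G',zG\in L^2$ and
$$\liminf\frac{-E[Y_0\Phi]}h\ge2\|G'\|^2+\tfrac12\|zG\|^2-\|G\|^2=2\int(H')^2\varphi,\qquad H=G/\sqrt\varphi.$$

By (7), $H$ is the local $L^2$ limit of $y(z/\sqrt h)$. It is continuous, is not identically zero, and satisfies $zH(z)\ge0$. Hence it is not constant. Moreover $H'\ge A_+$ on $(0,\infty)$ and $H'\ge A_-$ on $(-\infty,0)$, so $A_+^2+A_-^2\le2\int(H')^2\varphi$. It follows that
$$\limsup h^{-1}\big\{E[Y_0\Phi]+\tfrac45(a_+^2+a_-^2)\big\}\le-\tfrac25\int(H')^2\varphi<0,$$
which contradicts the choice of the sequence. □

If $F$ is unimodal, then $Q$ is locally Lipschitz on $(0,1)$, and for some $u^*\in[0,1]$ its derivative is nonincreasing to the left of $u^*$ and nondecreasing to the right. In particular, for three consecutive intervals, the average of $Q'$ over the middle one is at most the larger of the other two averages.

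**Lemma 3.** *The constants $K$ and $\varepsilon$ can be chosen so that $R_F(T_0)\le\|g\|^2-cN$ for every unimodal $F$.*

**Proof.** Take $K=12L$ with $L\ge8$. Note that $|\Phi|\le3S$ and $V\le|Y_0|+Z$. By (9), $E[Y_0^2;\mathcal C^c]\le16\|\delta g\|^2+e^{-c/h}\|g\|^2$. Lemma 1 therefore gives
$$E\Psi^2\le9E[S^2;\mathcal C]+2K^2E[Y_0^2+Z^2;\mathcal C^c]\le CK^2N.\tag{12}$$
We shall show that, for fixed $L$ and suitable $a_\pm$ as in Lemma 2,
$$E[Y_0(\Psi-\Phi)]\le CN/\log^2L+o(N)+\tfrac45(a_+^2+a_-^2).\tag{13}$$
For large $L$, Lemma 2 then gives $E[Y_0\Psi]\le-cN$, and a small $\varepsilon$ completes the proof by (12).

The event $S>L|Y_0|$ gives the first term of (13), by Lemma 1(ii). On its complement the integrand is at most $3LY_0^2$, and it vanishes unless $V\le|Y_0|/4$. Events of negligible conditional probability given $t_0=s$ may thus be discarded at a cost of $o(N)$.

We treat the case $V=Y_0-Y_{-\ell}$, which produces $a_+$. The reflected case produces $a_-$. By (8) we may assume $t_{-\ell}\le s-5b$, so that
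$$y(s)-y(s-5b)\le V\le|y(s)|/4.\tag{14}$$

*Case 1: $y(s)>0$.* Then $y(s-5b)\ge\frac34y(s)>0$, so $s-5b>0$. By (6), $g(s)^2\le2e^{-c/\theta}g(s-5b)^2$. These $s$ contribute $o(N)$.

*Case 2: $y(s)<0$ and $s\le-4b$.* We claim that $|y(s+b)|\ge|y(s)|/2$. Otherwise the increment of $y$ over $[s,s+b]$ exceeds $|y(s)|/2$, while that over $[s-b,s]$ is at most $|y(s)|/4$. On $[s-b,s+3b]$ the function $\lambda$ is constant up to a factor $1+o(1)$. By unimodality, the increment over $[s+b,s+3b]$ is then at least $(1-o(1))|y(s)|$. This gives $y(s+3b)>0$, although $s+3b<0$.

The claim and (6) give $g(s)^2\le4e^{-c/\theta}g(s+b)^2$, so these $s$ also contribute $o(N)$.

*Case 3: $y(s)<0$ and $-4b<s<0$.* Here $\Phi\le3(Y_1-Y_0)+V$ and $K-1\ge60$, so
$$Y_0(\Psi-\Phi)\le3|Y_0|(Y_1-Y_0-20V)^+.\tag{15}$$
Further,
$$P(t_1>s+x\mid t_0=s)=\exp\Big(-\int_s^{s+x}(1+\delta)\Big)\le e^{-(1-o(1))x},\tag{16}$$
and we may assume $t_1\le s+b_0$.

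Let $\mathcal S$ be the set of $s\in(-4b,0)$ such that $y(s+x)-y(s)>y(s)-y(s-5b)$ for some $0<x\le b_0$. By (14) and (15), only $s\in\mathcal S$ matter. If $\mathcal S$ is empty, take $a_+=0$.

Otherwise let $s_0=\inf\mathcal S$. For $s\in\mathcal S$, the average of $Q'$ over $[u(s),u(s+x)]$ exceeds its average over $[u(s-5b),u(s)]$. Hence $u^*<u(b_0)$. Any values of $Q'$ on $[u(s),u^*)$ are at most the second average, so they are exceeded somewhere in $[u^*,u(s+x)]$. It follows that $Q'\le Q'(u(b_0))$ almost everywhere on $[u(s_0),u(b_0)]$, and that $Q'\ge Q'(u(b_0))$ beyond this interval.

Put $a=Q'(u(b_0))/\lambda(0)$. Then $y'\le(1+o(1))a$ on $[s_0,b_0]$, and Lemma 2 applies with $a_+=(1-o(1))a$. By (7) and $y(0)=0$, for $s_0<s<0$,
$$|y(s)|w(s)\le(1+o(1))\,a\max_{z>0}z\varphi(z)=(1+o(1))\,a\varphi(1).\tag{17}$$

Put $f(t)=y(t)-y(s_0)$. By (14), $V\ge f(s)$, so the positive part in (15) is at most
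$$\int_0^{f(b_0)}\mathbf 1\{21f(s)<z<f(t_1)\}\,dz.$$
Let $\tau(z)$ be the first point at which $f$ reaches $z$. The indicator requires $s<\tau(z/21)$ and $t_1>\tau(z)$. These two points are at least $(1-o(1))20z/(21a)$ apart. By (16), the conditional probability of this event, integrated over $s>s_0$, is at most
$$(1+o(1))\exp\{-(1-o(1))\,20z/(21a)\}.$$
Integrating over $z$ and using (17), we bound the contribution of Case 3 by $(3+o(1))\frac{21}{20}\varphi(1)a^2$. Since $3\cdot\frac{21}{20}\varphi(1)<0.77$, this is at most $\frac45a_+^2$. Thus (13) holds. □

We turn to $T_r$. The *extended block* consists of the uniform order statistics underlying $\xi_{1-\ell},\dots,\xi_{r+\ell}$. Call it *flat* if $|\delta|\le2\theta/r$ at both its ends. We shall use that
$$\theta/r\ge\sqrt h/\theta,\qquad h\ell=o(\theta/r),\qquad\theta^{-2}\le r^*=o(\ell).\tag{18}$$
Equip $\mathbb R^r$ with the inner product $\langle x,x'\rangle=r^{-1}\sum x_ix_i'$ and its norm $|\cdot|$. Let $P_\alpha$ be the projection onto polynomials of degree less than $\alpha$, with $P_0=0$. Put
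$$\eta=(\xi_i-q)_{i=1}^r,\qquad e_\alpha=\eta-P_\alpha\eta,\qquad\Gamma_r=E[\,|e_D|^2;\ \text{regular and flat}\,].$$

**Lemma 4.** *For every $F$ and $r\in\mathcal R$, we have $R_F(T_r)\le(1+Ch^2)\|g\|^2-\Gamma_r/8$.*

**Proof.** By Jensen's inequality it suffices to treat $\tilde T_r$, which differs from $X_{j:n}$ only on regular blocks. On such blocks,
$$\xi_{r+r^*}-\xi_{1-r^*}\le\tfrac14(|Y_0|+Z),\qquad(\tilde T_r-q)^2\le Cr(Y_0^2+Z^2).\tag{19}$$

*Regular blocks that are not flat.* Given $t_0=s$ with $|\delta(s)|\le\theta/r$, flatness fails with probability at most $e^{-c\ell}$, by (8) and (18). By (7), it fails with total probability at most $e^{-c/\theta^2}$. Lemma 1(iii) shows that the part where $|Y_0|\le Z$ contributes a negligible multiple of $\|g\|^2$ to the risk. So does the part where $|Y_0|>Z$ and $|\delta(s)|\le\theta/r$.

Suppose now that $|Y_0|>Z$ and $\delta(s)>\theta/r$. By (19), $Y_{-r^*}$ is within $|Y_0|/2$ of $Y_0$. By (8), $t_{-r^*}\le s-r^*/4$ except with negligible conditional probability. Then $|y(s-r^*/4)|\ge|y(s)|/2$, and (6) and (18) give
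$$g(s)^2\le4e^{-c/\theta}g(s-r^*/4)^2.$$
The contribution is again a negligible multiple of $\|g\|^2$. The case $\delta(s)<-\theta/r$ is symmetric.

*Regular flat blocks.* Condition on the extended block, and let $u<v$ be its endpoints. The conditional probability of $\iota=i$ is $\omega_i/r$, where
$$\omega_i\propto\frac{((1-v)/u)^i}{(j-i-\ell)!\,(m+i-r-\ell)!}.$$
Extend $\omega$ to real $i\in[1,r]$ by the gamma function. The first derivative of $\log\omega$ is
$$\log\frac{k(1-v)}{mu}+O(h\ell).$$
The fraction lies between the values of $\lambda_-/\lambda_+$ at the two endpoints, so flatness makes this derivative $O(\theta/r)$. The derivative of order $l\ge2$ is $O(h^{l-1})=O((\theta/r)^l)$. Hence $\omega=1+O(\theta)$, and for each $1\le l\le D$ the function $\omega$ is uniformly within $C\theta^l$ of a polynomial of degree less than $l$.

For a given $\alpha$, the conditional change in risk is
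$$\langle\omega,(P_\alpha\eta)^2-\eta^2\rangle=-\langle\omega,e_\alpha^2\rangle-2\langle\omega P_\alpha\eta,e_\alpha\rangle,$$
with products taken coordinatewise. Write $P_\alpha\eta=\sum_{l<\alpha}(P_{l+1}-P_l)\eta$. The $l$th term has degree at most $l$ and norm at most $|e_l|$. Its product with a polynomial of degree less than $\alpha-l$ is orthogonal to $e_\alpha$. Hence
$$|\langle\omega P_\alpha\eta,e_\alpha\rangle|\le C|e_\alpha|\sum_{l<\alpha}\theta^{\alpha-l}|e_l|,$$
and the change is at most
$$-\tfrac12|e_\alpha|^2+C\sum_{l<\alpha}\theta^{2(\alpha-l)}|e_l|^2.$$

Multiply by $\theta^{D-\alpha}$ and sum over $\alpha$. For $1\le l\le D$, the coefficient of $|e_l|^2$ is $\theta^{D-l}(-\frac12+O(\theta))$. The coefficient of $|e_0|^2$ is $O(\theta^D)=O(h^2)$. The weights sum to a number in $[1,2]$, so the mean change is at most $-|e_D|^2/8+Ch^2|\eta|^2$. Finally, $|\eta|^2\le2\langle\omega,\eta^2\rangle$, and $\langle\omega,\eta^2\rangle$ is the conditional expectation of $Y_0^2$. □

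**Lemma 5.** *For unimodal $F$,*
$$\sqrt h\,\|g\|^2\le C\theta^{-3}\log^2(1/h)\Big(N+\sum_{r\in\mathcal R}\Gamma_r\Big).$$

**Proof.** By reflection it suffices to bound $\int_0^\infty g^2$. Partition $[0,\infty)$ into intervals $I_i=[s_{i-1},s_i)$, with $s_0=0$ and
$$|I_i|=1/\max(\sqrt h,\delta(s_{i-1}))\in[1,h^{-1/2}].$$
By (6), on $I_i$ we have $|\delta|\le2/|I_i|$, and $\lambda$ is constant up to a factor $1+o(1)$. Moreover $w$ is comparable to $w(s_i)$ on the unit neighbourhood of $I_i$, and $w(s_i)\le e^{-1/3}w(s_{i-1})$.

Let $A_i$ be the increment of $y$ over $I_i$. Since $y(s_i)=\sum_{l\le i}A_l$, Young's convolution inequality gives
$$\sqrt h\int_0^\infty g^2\le C\sum_iy(s_i)^2w(s_i)\le C\sum_iA_i^2w(s_i).\tag{20}$$

For $A_i>0$, split $I_i$ according to the size of $Q'/\lambda(s_i)$. The set where this is below $A_i/(2|I_i|)$ carries at most $2/3$ of the increment. By unimodality, the set where it exceeds $2A_i$ consists of at most two intervals, each of length at most one. The rest splits into $O(\log(1/h))$ dyadic level sets, each consisting of at most two intervals. So some interval $J\subset I_i$ carries an increment $A_J\ge cA_i/\log(1/h)$ and is of one of the following two kinds.

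*Short intervals: $|J|\le\theta^{-3}$.* Let $J'$ be $J$ extended by one unit to the left. Then $A_J\le\int_{J'}(y(t+1)-y(t))\,dt$, whence
$$A_J^2w(s_i)\le C\theta^{-3}\int_{J'}(y(t+1)-y(t))^2w(t)\,dt.$$
The intervals $J'$ have bounded overlap. By Lemma 1(i), these terms sum to at most $C\theta^{-3}N$.

*Long intervals: $|J|>\theta^{-3}$, and $a\le y'\le3a$ almost everywhere on $J$ for some $a>0$.* Choose $r\in\mathcal R$ with $\theta^2|J|/400<r\le\theta^2|J|/200$. Put $r'=\lfloor(r-1)/(D+1)\rfloor$, and call the positions $1+lr'$, $0\le l\le D+1$, knots. Let $B_J$ be the event that

- the block is regular and flat;
- the coordinates of $\xi_1$ and $\xi_r$ lie in $J$;
- the coordinates at consecutive knots are at least $r'/2$ apart.

Condition on $\iota$ and on $t_0=s$ in the middle third of $J$. By (8), with probability $1-o(1)$ each of the boundedly many ranks $j+l$ involved in $B_J$ satisfies $t_l=s+l+o(|l|+r)$. In that case $\xi_{r+r^*}-\xi_{1-r^*}\le0.04a|J|$. Since $|J|=o(\ell)$, both $\xi_1-\xi_{1-\ell}$ and $\xi_{r+\ell}-\xi_r$ are at least $0.3a|J|$. So the block is regular. It is flat because $2/|J|+Ch\ell=o(\theta/r)$, and the other two conditions clearly hold. Thus $P(B_J)\ge c|J|w(s_i)$.

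Now condition instead on $\iota$ and on all uniform order statistics except those strictly between consecutive knots. This determines $B_J$. The sums of the $\xi$'s over the $D+1$ gaps are conditionally independent. Each is distributed as a sum of $r'-1$ independent variables $Q(U)$, with $U$ uniform on the gap. On $B_J$, each sum therefore has variance at least $ca^2r^3$.

By counting dimensions, there is a vector $x$ with $|x|=1$ that is constant on each gap, zero elsewhere, and orthogonal to all polynomials of degree less than $D$. Since $|e_D|\ge|\langle x,\eta\rangle|$, the conditional expectation of $|e_D|^2$ on $B_J$ is at least $ca^2r$. Hence
$$E[\,|e_D|^2;B_J]\ge ca^2r|J|w(s_i)\ge c\theta^2A_J^2w(s_i).$$
For a given $r$ the events $B_J$ are disjoint. So the terms $A_J^2w(s_i)$ from long intervals sum to at most $C\theta^{-2}\sum_r\Gamma_r$. Together with (20), this proves the lemma. □

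**Proof of Proposition 1.** (i) We have $|\mathcal R|=O(\log(1/h))$ and $N\ge h\|g\|^2$. Convexity of the loss and Lemmas 3 and 4 give
$$R_F(T)\le\|g\|^2-\frac c{\log(1/h)}\Big(N+\sum_r\Gamma_r\Big).$$
By Lemma 5, the subtracted term is at least $ch^{1/2+3\beta/4}\|g\|^2/\log^3(1/h)$. This exceeds $\nu^{-1/2-\beta}\|g\|^2$ for large $\nu$.

(ii) Consider the unimodal location family with densities
$$p(1-p)\exp\{-(x-\mu)(p-\mathbf 1\{x<\mu\})\}.$$
Its $p$th quantile is $\mu$, and the Fisher information of the sample is $\nu$. By the van Trees inequality (Gill and Levit, 1995), the Bayes risk under a smooth compactly supported prior with Fisher information $\mathcal I$ is at least $1/(\nu+\mathcal I)$. Spreading out the prior gives $\sup_\mu R_F(T)\ge1/\nu$ for every $T$.

The risk of $X_{j:n}$ does not depend on $\mu$. Here $y'=(1+\delta)/(pm)$ for $t>0$ and $y'=(1-\delta)/((1-p)k)$ for $t<0$, so
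$$|y(t)|\le(1+Ch+Ch|t|)\,|t|/\nu.$$
By (7), $E|t_0|^l=O(h^{-l/2})$ for $l\le4$. Integration by parts gives $E[t_0(\log w)'(t_0)]=-1$, so (6) yields $hEt_0^2=1+O(\sqrt h)$. Therefore $R_F(X_{j:n})\le(1+C\nu^{-1/2})/\nu$, and (ii) follows. □

**Proof of Proposition 2.** Fix $\beta=1/4$, so that all constants are absolute. For a small fixed $\varepsilon$, Lemmas 1(i) and 2 give
$$R_F(X_{j:n}+\varepsilon\Phi)\le\|g\|^2-cN+9\varepsilon^2E[S^2;\mathcal C^c].$$
The event $X_{j+2:n}>x$ requires $m-1$ observations above $x$. By Markov's inequality for the second factorial moment, its probability is at most $\{nP(X_1>x)/(m-2)\}^2$. Hence
$$P(X_{j+2:n}>x,\ \mathcal C^c)\le\frac n{m-2}\,P(X_1>x)\,P(\mathcal C^c)^{1/2},$$
and there is a reflected bound for $X_{j-2:n}$. With $\mu=EX_1$, we have $S\le(X_{j+2:n}-\mu)^++(\mu-X_{j-2:n})^+$. Integrating the tails and using (9) gives $E[S^2;\mathcal C^c]\le Cnh\sigma^2e^{-c/h}$. Since $N\ge h\|g\|^2$ and $nh\le2/(p(1-p))$, inequality (3) follows. □

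**Proof of Proposition 3.** (i) Suppose $c_i\ne0$ for some $i>j$. Let $F$ put mass $1-\pi$ at $0$ and spread mass $\pi$ uniformly over $(0,1)$. For small $\pi$ we have $q=0$ and $R_F(X_{j:n})=O(\pi^{n-j+1})$. Given that exactly $n-i+1$ observations are positive, $T$ is almost surely nonzero, with a law that does not depend on $\pi$. So $R_F(T)$ is at least a positive multiple of $\pi^{n-i+1}$, and $\rho_F(T)\to\infty$ as $\pi\to0$.

The case $i<j$ is symmetric. If $T=c_jX_{j:n}$ with $c_j\ne1$, shift a uniform distribution to infinity.

(ii) Suppose the supremum is $\rho<1$. Mix the uniform laws on $(0,x)$ and $(1,1+x)$ with weights $1-\pi$ and $\pi$. Given which observations come from which component, the law of $T$ does not depend on $\pi$. Along some sequence $x\to0$, these finitely many laws converge weakly on $[-\infty,\infty]$. The limits define a randomized estimator for Bernoulli$(\pi)$ samples. By Fatou's lemma, its risk is at most $\rho$ times that of $X_{j:n}$ whenever $\pi\ne1-p$.

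As $\pi\to0$, the risk of $X_{j:n}$ is $O(\pi^{n-j+1})$. The limiting estimator must therefore equal $0$ on all samples with at most $n-j$ ones. Letting $\pi\to1$ shows that it equals $1$ on all samples with at most $j-1$ zeros. So it coincides with $X_{j:n}$, whose risk is positive. This contradicts $\rho<1$. □

## References

Bieniek, M., Pańczyk, L., 2023. On the choice of the optimal single order statistic in quantile estimation. Ann. Inst. Statist. Math. 75, 303–333.

Brown, L.D., 1988. Admissibility in discrete and continuous invariant nonparametric estimation problems and in their multinomial analogs. Ann. Statist. 16, 1567–1593.

Cheng, C., 1995. The Bernstein polynomial estimator of a smooth quantile function. Statist. Probab. Lett. 24, 321–330.

Falk, M., 1984. Relative deficiency of kernel type estimators of quantiles. Ann. Statist. 12, 261–268.

Fisher, R.A., 1934. Two new properties of mathematical likelihood. Proc. Roy. Soc. London Ser. A 144, 285–307.

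Gill, R.D., Levit, B.Y., 1995. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli 1, 59–79.

Harrell, F.E., Davis, C.E., 1982. A new distribution-free quantile estimator. Biometrika 69, 635–640.

Harris, T.E., 1960. A lower bound for the critical probability in a certain percolation process. Proc. Cambridge Philos. Soc. 56, 13–20.

Hodges, J.L., Lehmann, E.L., 1967. On medians and quasi medians. J. Amer. Statist. Assoc. 62, 926–931.

Okolewski, A., Rychlik, T., 2001. Sharp distribution-free bounds on the bias in estimating quantiles via order statistics. Statist. Probab. Lett. 52, 207–213.

Pego, R.L., 1985. Compactness in $L^2$ and the Fourier transform. Proc. Amer. Math. Soc. 95, 252–254.

Reiss, R.-D., 1980. Estimation of quantiles in certain nonparametric models. Ann. Statist. 8, 87–105.

Savitzky, A., Golay, M.J.E., 1964. Smoothing and differentiation of data by simplified least squares procedures. Anal. Chem. 36, 1627–1639.

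Sheather, S.J., Marron, J.S., 1990. Kernel quantile estimators. J. Amer. Statist. Assoc. 85, 410–416.

Zieliński, R., 1995. Estimating median and other quantiles in nonparametric models. Appl. Math. (Warsaw) 23, 363–370.

Zieliński, R., 1999. Best equivariant nonparametric estimator of a quantile. Statist. Probab. Lett. 45, 79–84.
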